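# A short proof of strong convergence for split monotone variational inclusion with variational inequality and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the strong convergence theorem of Guan, Ceng and Hu (J. Inequal. Appl., 2018). The theorem concerns a split monotone variational inclusion in real Hilbert spaces, constrained by a variational inequality and by the common fixed points of finitely many strict pseudo-contractions. We work with weighted means of the iterates, and so need neither asymptotic regularity, nor the demiclosedness principle, nor an implicit approximating net. We assume that the weights of the pseudo-contractions have positive limits. The original proof uses this condition although the statement omits it, and we show that the statement is false without it. Only the step sizes are required to have bounded variation; for the other parameter sequences, convergence takes its place.

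**MSC:** 47H05; 47H09; 47H25; 47J25

**Keywords:** Strong convergence; Split monotone variational inclusion; Variational inequality; Strict pseudo-contraction; Halpern iteration; Weighted means

## 1 Introduction

Split problems ask for a solution of one problem whose image under a linear operator solves another. Moudafi [2] formulated such problems for monotone inclusions. We consider the following case: find $x^*\in H_1$ such that

$$0\in B_1x^*,\qquad 0\in f(Ax^*)+B_2(Ax^*).\tag{1.1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, $B_1,B_2$ are maximal monotone, and $f$ is inverse strongly monotone. Let $\Gamma$ be the solution set of (1.1).

For $f=0$, Byrne et al. [3] solved (1.1) by a resolvent iteration. Kazmi and Rizvi [4] added a fixed point constraint for a nonexpansive mapping, and Deepho et al. [5] treated finitely many strict pseudo-contractions $T_1,\dots,T_N$.

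In 2018, Guan, Ceng and Hu [1] allowed $f\neq0$ and imposed a further variational inequality, for an operator $D$ on a closed convex set $C$. Their scheme starts from $x_1\in C$ and reads

$$\begin{cases}
u_n=J^{B_1}_{\lambda_1}\bigl[x_n+\gamma A^*\bigl(J^{B_2}_{\lambda_2}(I-\lambda_2f)-I\bigr)Ax_n\bigr],\\
v_n=P_C(u_n-\xi Du_n),\\
y_n=\beta_nv_n+(1-\beta_n)\sum_{i=1}^N\eta_i^{(n)}T_iv_n,\\
x_{n+1}=P_C\bigl[\alpha_n\tau Fx_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu V)y_n\bigr],
\end{cases}\tag{1.2}$$

where $F$ is Lipschitzian and $V$ is Lipschitzian and strongly monotone. Under conditions on the parameters, Theorem 3.1 of [1] asserts that $\{x_n\}$ converges strongly to a point $q$ of

$$\mathcal F:=\Gamma\cap \mathrm{VI}(C,D)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)$$

which satisfies

$$\langle \mu Vq-\tau Fq,\,q-p\rangle\le0,\qquad\forall p\in\mathcal F.\tag{1.3}$$

Scheme (1.2) descends from the iterations of Halpern [6] and Yamada [7]. The usual analysis of these iterations follows Wittmann [8]; see [9, 10] for sequences of mappings. One first proves asymptotic regularity, that is, $x_{n+1}-x_n\to0$. One then shows that the fixed point residuals vanish, and finally appeals to demiclosedness or to an implicit net. The proof in [1] goes through all of these stages.

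**Remark 1.1**

(1) The proof in [1] takes the weights $\eta_i^{(n)}$ to be positive, and Step 2 of its Lemma 3.2 asserts that their limits are positive too. This does not follow from the stated hypotheses, and without it the theorem fails (Example 4.1). We therefore list it as a hypothesis.

(2) Can asymptotic regularity be avoided while keeping the whole parameter range of [1]? That range includes $\beta_n=\max_ik_i$, where $k_i$ is the pseudo-contraction constant of $T_i$. At this endpoint the mapping $x_n\mapsto y_n$ need not be averaged.

In this paper, we answer the question affirmatively. We bound $\|x_n-q\|^2$, up to a vanishing error, by an affine function of a weighted mean $m_n$ of the iterates. This function is nonpositive on $\mathcal F$. It then suffices to show that the weak cluster points of the *means* lie in $\mathcal F$. For this we adapt the argument behind the nonlinear ergodic theorems of Baillon [11] and Brézis and Browder [12]. No estimate of $x_{n+1}-x_n$ is needed.

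## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of $H_1$, and $\operatorname{Fix}(T)$ is the fixed point set of $T$. For $D:C\to H_1$, we write

$$\mathrm{VI}(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

A mapping $E$ is *$\eta$-strongly monotone* if $\langle Ex-Ey,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$ in its domain. It is *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle Ex-Ey,x-y\rangle\ge\nu\|Ex-Ey\|^2$ for all such $x,y$. Here $\eta,\nu>0$. If $E$ is $\nu$-ism and $t>0$, expanding the square gives

$$\|(I-tE)x-(I-tE)y\|^2\le\|x-y\|^2-t(2\nu-t)\|Ex-Ey\|^2.\tag{2.1}$$

In particular, $I-tE$ is nonexpansive for $0<t\le2\nu$.

A mapping $T$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$$

for all $x,y$ in its domain. Equivalently, $I-T$ is $\frac{1-k}{2}$-ism. The case $k=0$ is that of nonexpansive mappings.

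We use the following textbook facts [13]. The metric projection onto a nonempty closed convex set $\Omega$ is characterized by

$$w=P_\Omega x\iff w\in\Omega\ \text{ and }\ \langle x-w,p-w\rangle\le0\quad\forall p\in\Omega.\tag{2.2}$$

For a maximal monotone $B$ and $\lambda>0$, the resolvent $J_\lambda^B=(I+\lambda B)^{-1}$ is single-valued and maps the whole space into the domain of $B$. If $M$ is a projection or a resolvent, then

$$\|Mx-My\|^2\le\|x-y\|^2-\|(x-y)-(Mx-My)\|^2.\tag{2.3}$$

Bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

By the definition of the resolvent, $y=J_\lambda^B(I-\lambda f)y$ if and only if $0\in fy+By$. By (2.2), $\operatorname{Fix}(P_C(I-\xi D))=\mathrm{VI}(C,D)$ for $\xi>0$.

The next two lemmas are known; see [14] and [13, Proposition 4.23], respectively. We prove them in the form needed here.

**Lemma 2.1** *Let $\theta_n\in(0,1)$ with $\sum_n\theta_n=\infty$. Suppose that real sequences $\{a_n\},\{e_n\},\{c_n\}$ satisfy*

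$$a_{n+1}\le(1-\theta_n)a_n+\theta_ne_n+c_n,\qquad e_n\to0,\qquad\sum_n|c_n|<\infty.$$

*Then $\limsup_n a_n\le0$.*

*Proof* Given $\varepsilon>0$, choose $k$ such that $e_n\le\varepsilon$ for $n\ge k$ and $\sum_{n\ge k}|c_n|\le\varepsilon$. By induction,

$$a_n\le\varepsilon+|a_k|\prod_{j=k}^{n-1}(1-\theta_j)+\sum_{j=k}^{n-1}|c_j|,\qquad n\ge k.$$

The product tends to $0$, so $\limsup_na_n\le2\varepsilon$. □

**Lemma 2.2** *Let $R:C\to C$ be nonexpansive. For each $z\in C$, the function*

$$\psi_z(x):=\|x-Rz\|^2-\|x-z\|^2$$

*is continuous and affine, and $\operatorname{Fix}(R)=\{x\in C:\psi_z(x)\le0\ \ \forall z\in C\}$. In particular, $\operatorname{Fix}(R)$ is closed and convex.*

*Proof* The quadratic terms in $x$ cancel. If $Rx=x$, then $\psi_z(x)\le0$ by nonexpansiveness. For the converse, take $z=x$ and note that $\psi_x(x)=\|x-Rx\|^2$. □

## 3 Main results

Our standing assumptions on the operators are those of [1]:

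- $A:H_1\to H_2$ is bounded and linear, and $r=\|A\|^2$ is the spectral radius of $A^*A$;
- $B_1$ is maximal monotone in $H_1$ with domain in $C$, and $B_2$ is maximal monotone in $H_2$;
- $f:H_2\to H_2$ is $\rho$-ism, and $D:C\to H_1$ is $\delta$-ism;
- $T_i:C\to C$ is a $k_i$-strict pseudo-contraction for $1\le i\le N$, and $\mathcal F\ne\emptyset$;
- $F:C\to H_1$ is $L$-Lipschitzian with $L\ge 0$, and $V:C\to H_1$ is $\eta$-strongly monotone and $K$-Lipschitzian with $0<\eta\le K$.

The conditions on the parameters are as follows:

(C1) $\lambda_1>0$, $0<\lambda_2<2\rho$, $0<\xi<2\delta$, $\gamma>0$ and $\gamma r<1$;

(C2) $\max_ik_i\le\beta_n<1$ and $\beta_n\to l<1$;

(C3) $\eta_i^{(n)}\ge0$, $\sum_{i}\eta_i^{(n)}=1$, and $\eta_i^{(n)}\to\eta_i>0$ for each $i$;

(C4) $\mu>0$, $0\le\tau L<\mu\eta$, $0\le\gamma_n<1$ and $\gamma_n\to0$;

(C5) $0<\alpha_n<1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.

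Put

$$J=J^{B_1}_{\lambda_1},\qquad U=J^{B_2}_{\lambda_2}(I-\lambda_2f),\qquad W=I-\gamma A^*(I-U)A,\qquad Q=P_C(I-\xi D),$$

$$S_n=\sum_{i=1}^N\eta_i^{(n)}\bigl[I-(1-\beta_n)(I-T_i)\bigr],\qquad S=\sum_{i=1}^N\eta_i\bigl[I-(1-l)(I-T_i)\bigr].$$

Then $R_n:=S_nQJW$ and $R:=SQJW$ map $C$ into $C$, and the first three lines of (1.2) say that $y_n=R_nx_n$.

**Lemma 3.1** *Under the standing assumptions and* (C1)–(C3), *the mappings $R_n$ and $R$ are nonexpansive, $R_nz\to Rz$ for each $z\in C$, and $\operatorname{Fix}(R)=\mathcal F\subset\operatorname{Fix}(R_n)$ for all $n$.*

*Proof* Pointwise convergence is immediate from (C2) and (C3). By (2.1) and (2.3), $J$, $U$, $Q$, $S_n$ and $S$ are nonexpansive. For the last two, we use that $I-T_i$ is $\frac{1-k_i}2$-ism and that $\beta_n,l\ge k_i$. Since $I-U$ is $\frac12$-ism, writing $w=(I-U)Ax-(I-U)Ay$ gives

$$\begin{aligned}\|Wx-Wy\|^2&=\|x-y\|^2-2\gamma\langle w,Ax-Ay\rangle+\gamma^2\|A^*w\|^2\\&\le\|x-y\|^2-\gamma(1-\gamma r)\|w\|^2.\end{aligned}\tag{3.1}$$

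Hence $W$, $R_n$ and $R$ are nonexpansive. Every $p\in\mathcal F$ satisfies $UAp=Ap$ and is fixed by $W,J,Q,S_n,S$, hence by $R_n$ and $R$.

Conversely, let $Rx=x$ and take $p\in\mathcal F$. Then

$$\|x-p\|=\|SQJWx-p\|\le\|QJWx-p\|\le\|JWx-p\|\le\|Wx-p\|\le\|x-p\|,$$

so equality holds throughout. We read the equalities from right to left. First, (3.1) gives $UAx=Ax$, so $Wx=x$. Next, (2.3) gives $Jx=x$. Then (2.1) and (2.3) give $Dx=Dp$ and

$$Qx-p=(I-\xi D)x-(I-\xi D)p=x-p,$$

so $Qx=x$. Thus $x\in\Gamma\cap\mathrm{VI}(C,D)$ and $Sx=x$. Since $l<1$, the last equation yields

$$0=\sum_{i=1}^N\eta_i\langle x-T_ix,x-p\rangle\ge\sum_{i=1}^N\eta_i\frac{1-k_i}{2}\|x-T_ix\|^2.$$

Every $\eta_i$ is positive, so $T_ix=x$ for all $i$. Therefore $x\in\mathcal F$. □

**Lemma 3.2** *Let $R_n,R:C\to C$ be any nonexpansive mappings such that $R_nz\to Rz$ for each $z\in C$ and $\emptyset\ne\Omega:=\operatorname{Fix}(R)\subset\operatorname{Fix}(R_n)$ for all $n$. Let $F,V$ be as above, and assume* (C4) *and* (C5). *Let $x_1\in C$ and $x_{n+1}=P_CZ_nx_n$, where*

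$$Z_n:=\alpha_n\tau F+\gamma_nI+\bigl((1-\gamma_n)I-\alpha_n\mu V\bigr)R_n.$$

*Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ such that $\langle\mu Vq-\tau Fq,q-p\rangle\le0$ for all $p\in\Omega$.*

*Proof* Put $G=\mu V-\tau F$, $\sigma=\frac12(\mu\eta-\tau L)>0$ and $\theta_n=\sigma\alpha_n$. For $s,t>0$, expanding the square shows that $sI-tV$ is Lipschitzian with constant

$$\sqrt{s^2-2st\eta+t^2K^2}\le s-t\eta+\frac{t^2K^2}{2s}.$$

Taking $s=1-\gamma_n$ and $t=\alpha_n\mu$, we see that $Z_n$ is Lipschitzian with constant $1-2\theta_n+O(\alpha_n^2)$. After discarding finitely many indices, we may assume that $\theta_n<1$ and that $Z_n$ is $(1-\theta_n)$-Lipschitzian for every $n$.

The set $\Omega$ is closed and convex by Lemma 2.2, and $Z_n=I-\alpha_nG$ on $\Omega$. By (2.2), the solutions of the stated variational inequality are exactly the fixed points of the contraction $P_\Omega Z_1:\Omega\to\Omega$. So there is exactly one solution $q$. Put

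$$d_n=\|x_n-q\|,\qquad\varphi(x)=\sigma^{-1}\langle Gq,q-x\rangle.$$

The function $\varphi$ is continuous and affine, and $\varphi\le0$ on $\Omega$. Finally, define the weighted means

$$m_1=x_1,\qquad m_{n+1}=(1-\theta_n)m_n+\theta_nx_{n+1}.\tag{3.2}$$

The rest of the proof has three steps.

*Step 1. We claim that $\{x_n\}$ and $\{m_n\}$ are bounded, and that*

$$\limsup_{n\to\infty}\bigl(d_n^2-2\varphi(m_n)\bigr)\le0.\tag{3.3}$$

Indeed, (2.2) and the identity $Z_nq=q-\alpha_nGq$ give

$$\begin{aligned}d_{n+1}^2&\le\langle Z_nx_n-q,x_{n+1}-q\rangle\\&=\langle Z_nx_n-Z_nq,x_{n+1}-q\rangle+\theta_n\varphi(x_{n+1})\\&\le(1-\theta_n)d_nd_{n+1}+\theta_n\varphi(x_{n+1}).\end{aligned}\tag{3.4}$$

Hence $d_{n+1}\le(1-\theta_n)d_n+\theta_n\|Gq\|/\sigma$, so $d_n\le\max\{d_1,\|Gq\|/\sigma\}$ for all $n$. Thus $\{x_n\}$ and $\{m_n\}$ are bounded. Using $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$ in (3.4), we also get

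$$d_{n+1}^2\le(1-\theta_n)d_n^2+2\theta_n\varphi(x_{n+1}).$$

Since $\varphi$ is affine, (3.2) turns this into

$$d_{n+1}^2-2\varphi(m_{n+1})\le(1-\theta_n)\bigl(d_n^2-2\varphi(m_n)\bigr),$$

and Lemma 2.1 gives (3.3).

*Step 2. We claim that every weak cluster point $z$ of $\{m_n\}$ lies in $\Omega$.*

Indeed, $z\in C$, and $Z_nz\to Rz$ because $\alpha_n,\gamma_n\to0$ and $R_nz\to Rz$. Since $Rz\in C$,

$$\|x_{n+1}-Rz\|\le\|Z_nx_n-Rz\|\le\|x_n-z\|+\|Z_nz-Rz\|.$$

The sequence $h_n:=\|x_n-z\|^2$ is bounded. So, with $\psi_z$ as in Lemma 2.2, squaring gives

$$\psi_z(x_{n+1})\le h_n-h_{n+1}+\varepsilon_n,\qquad\text{where }\varepsilon_n\to0.$$

Put $a_n=\psi_z(m_n)+\theta_nh_n$. Since $\psi_z$ is affine,

$$\begin{aligned}a_{n+1}&=(1-\theta_n)\psi_z(m_n)+\theta_n\psi_z(x_{n+1})+\theta_{n+1}h_{n+1}\\&\le(1-\theta_n)a_n+\theta_n(\theta_nh_n+\varepsilon_n)+(\theta_{n+1}-\theta_n)h_{n+1}.\end{aligned}\tag{3.5}$$

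The last term is absolutely summable by (C5), so Lemma 2.1 applies. As $\psi_z$ is weakly continuous, we obtain

$$\|z-Rz\|^2=\psi_z(z)\le\limsup_{n\to\infty}\psi_z(m_n)\le\limsup_{n\to\infty}a_n\le0.$$

*Step 3. We claim that $d_n\to0$.*

Indeed, choose a subsequence along which $d_n$ tends to its upper limit and $m_n$ converges weakly, say to $z$. By (3.3) and Step 2,

$$\limsup_{n\to\infty}d_n^2\le2\varphi(z)\le0.\qquad\square$$

**Theorem 3.1** *Under the standing assumptions and* (C1)–(C5), *for every $x_1\in C$ the sequence generated by* (1.2) *converges strongly to the unique $q\in\mathcal F$ satisfying* (1.3).

*Proof* Since $y_n=R_nx_n$, scheme (1.2) is $x_{n+1}=P_CZ_nx_n$. By Lemma 3.1, Lemma 3.2 applies with $\Omega=\mathcal F$. □

**Remark 3.1** Theorem 3.1 contains Theorem 3.1 of [1], with the positivity condition of Remark 1.1(1) made explicit. The remaining hypotheses compare as follows.

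(i) In [1], $0<\mu<2\eta/K^2$ and $0\le\tau L<\tau_0:=1-\sqrt{1-\mu(2\eta-\mu K^2)}$. Since $\eta\le K$, we have $\tau_0\le1-|1-\mu\eta|\le\mu\eta$. Hence $\tau L<\mu\eta$, as (C4) requires. We need no upper bound on $\mu$.

(ii) In [1], the sequences $\{\beta_n\}$, $\{\gamma_n\}$ and $\{\eta_i^{(n)}\}$ have bounded variation. This implies that the limits in (C3) exist, and we use nothing more from it.

(iii) The restrictions $\beta_n\le l$ and $\gamma_n>0$ of [1] are dropped. All other conditions are unchanged.

Taking $V=I$, $F\equiv u$, $\mu=\tau=1$ and $\gamma_n=0$ in Lemma 3.2 gives the following corollary. For $R_n=R$, it is Wittmann's theorem [8] with step sizes in $(0,1)$.

**Corollary 3.1** *Let $R_n,R:C\to C$ be nonexpansive, with $R_n\to R$ pointwise and $\emptyset\ne\operatorname{Fix}(R)\subset\bigcap_n\operatorname{Fix}(R_n)$. Assume* (C5), *and let $u,x_1\in C$. Then the sequence defined by $x_{n+1}=\alpha_nu+(1-\alpha_n)R_nx_n$ converges strongly to $P_{\operatorname{Fix}(R)}u$.*

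## 4 Examples

We show that two hypotheses of Theorem 3.1 cannot be deleted. In both examples, let

$$H_1=H_2=C=\mathbb R,\qquad A=V=I,\qquad B_1=B_2=f=D=0,\qquad F\equiv1.$$

Take $\mu=\tau=\eta=K=\rho=\delta=1$, $L=0$, $\lambda_1=\lambda_2=\gamma=\xi=\frac12$, $\beta_n=l=k_i=0$ and $x_1=1$. Then (1.2) becomes

$$x_{n+1}=\alpha_n+\gamma_nx_n+(1-\gamma_n-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_ix_n.\tag{4.1}$$

**Example 4.1** (Positivity of the limiting weights) Let $N=2$, $T_1=I$ and $T_2=0$, so that $\mathcal F=\{0\}$. Take

$$\alpha_n=\gamma_n=\eta_2^{(n)}=\frac1{n+2},\qquad\eta_1^{(n)}=1-\frac1{n+2}.$$

All hypotheses printed in [1, Theorem 3.1] hold, and all weights are positive, but $\eta_2^{(n)}\to0$. By (4.1),

$$x_{n+1}=\alpha_n+(1-2\alpha_n+2\alpha_n^2)x_n.$$

Induction gives $x_n\ge\frac12$ for all $n$. So $\{x_n\}$ does not converge to a point of $\mathcal F$.

**Example 4.2** (Bounded variation of the step sizes) Let $N=1$ and $T_1=-I$, so that again $\mathcal F=\{0\}$. Take $\gamma_n=2^{-n}$, and let $\alpha_n=1/(n+1)$ for odd $n$ and $\alpha_n=2^{-n}$ for even $n$. All hypotheses of Theorem 3.1, and of [1, Theorem 3.1], hold except $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.

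By (4.1), $x_{n+1}$ is a convex combination of $1$, $x_n$ and $-x_n$, so $|x_n|\le1$ for all $n$. For $a_n=1-(-1)^nx_n$, we compute

$$\begin{aligned}a_{n+1}&=(1-\alpha_n)a_n+\bigl(1+(-1)^n\bigr)\alpha_n+2(-1)^n\gamma_nx_n\\&\le(1-\alpha_n)a_n+2^{2-n}.\end{aligned}$$

Lemma 2.1 gives $(-1)^nx_n\to1$, so $\{x_n\}$ diverges. This kind of failure is known for Halpern's iteration; see Suzuki [15].

## 5 Results and discussion

The proof in [1] first establishes $x_{n+1}-x_n\to0$. It then proves separately that each of

$$(U-I)Ax_n,\qquad u_n-x_n,\qquad Du_n-Dp\ \ (p\in\mathcal F),\qquad v_n-u_n,\qquad x_n-S_nx_n$$

tends to zero. It also invokes demiclosedness, the maximality of the sum of $D$ and the normal cone of $C$, and a convergence theorem for an implicit net. None of these is used here.

The shortest route through earlier methods that we know is to combine Lemma 3.1 with the argument for sequences of nonexpansive mappings of Aoyama, Kimura, Takahashi and Toyoda [9] and Aoyama and Kimura [10]. Written out for (1.2), that route needs the contraction estimate, inequality (3.4) and Lemma 2.1, as ours does. It also needs four further ingredients:

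1. summability of $\sup_{x\in X}\|Z_{n+1}x-Z_nx\|$ for bounded $X\subset C$;
2. a recursion proving $x_{n+1}-x_n\to0$;
3. the deduction that $x_n-Rx_n\to0$;
4. the demiclosedness principle, or a convergence theorem for an implicit net.

The means (3.2) and the single recursion (3.5) replace all four. Consecutive mappings are never compared, which is why pointwise convergence of $R_n$ suffices.

Maingé's subsequence method [16] also avoids the first two ingredients when the mappings are averaged. However, it makes no use of the bounded variation of $\{\alpha_n\}$. By Example 4.2, no such argument can cover the full parameter range of [1].

Several of our tools are classical. The equality argument in Lemma 3.1 is the standard way to identify the fixed points of a composition; see Bruck and Reich [17]. Averaging the functions $\psi_z$ along an orbit comes from nonlinear ergodic theory [11, 12]. The closest precedent for Step 2 is the work of Akatsuka, Aoyama and Takahashi [18] on Cesàro means for pointwise convergent sequences of nonexpansive mappings. Those results concern weak convergence of means. What we add is the choice of weights in (3.2), for which (3.3) converts weak information about the means into strong convergence of the iterates. We are not aware of an earlier proof of Wittmann's theorem along these lines.

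## 6 Conclusions

We have proved the theorem of Guan, Ceng and Hu over its whole parameter range, given the positivity of the limiting weights, which cannot be omitted. The proof uses only elementary Hilbert space facts and one scalar lemma. It also shows that bounded variation is needed only for $\{\alpha_n\}$, and that the restrictions on $\mu$ and $\tau$ can be relaxed to $\mu>0$ and $0\le\tau L<\mu\eta$.

## References

1. Guan, J.-L., Ceng, L.-C., Hu, B.: Strong convergence theorem for split monotone variational inclusion with constraints of variational inequalities and fixed point problems. J. Inequal. Appl. (2018)
2. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
3. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
4. Kazmi, K.R., Rizvi, S.H.: An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. Optim. Lett. **8**, 1113–1124 (2014)
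5. Deepho, J., Thounthong, P., Kumam, P., Phiangsungnoen, S.: A new general iterative scheme for split variational inclusion and fixed point problems of $k$-strict pseudo-contraction mappings with convergence analysis. J. Comput. Appl. Math. **318**, 293–306 (2017)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
7. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
8. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
9. Aoyama, K., Kimura, Y., Takahashi, W., Toyoda, M.: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350–2360 (2007)
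10. Aoyama, K., Kimura, Y.: A note on the hybrid steepest descent methods. arXiv:1101.0881 (2011)
11. Baillon, J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511–A1514 (1975)
12. Brézis, H., Browder, F.E.: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**(6) (1976)
13. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
14. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. (2) **66**, 240–256 (2002)
15. Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
16. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
17. Bruck, R.E., Reich, S.: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, 459–470 (1977)
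18. Akatsuka, M., Aoyama, K., Takahashi, W.: Mean ergodic theorems for a sequence of nonexpansive mappings. Sci. Math. Jpn. **68**, 233–239 (2008)
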